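# Beyond the Origin: What Moving a Kink Costs Neural Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For activations that are non-smooth only at zero, Holzmüller and Schölpple identified the RKHSs of the neural tangent kernel (NTK) and the neural network Gaussian process (NNGP) kernel on $\mathbb S^d$, up to equivalence of norms. They conjectured that the location of the kink is irrelevant, and that only the least smooth layer of a network matters. We show that neither extension holds with constants independent of $d$, and we determine the loss. For bias-free two-layer networks with HardTanh and similar activations, the best equivalence constant is at least of order $d^{1/2}$ for every weight variance and equals $d^{2/3+o(1)}$ for almost every variance. The variances for which the exponent reaches $\tau\in[2/3,1)$ form a set of Hausdorff dimension $3(1-\tau)$. In deep networks, the order of the layers matters: HardTanh followed by tanh costs $d^{3/7}$, while the reverse order costs a constant. For continuous activations, random biases remove the loss.

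## 1 INTRODUCTION

Wide fully connected networks are described by the NNGP kernel at initialization and by the NTK during training (Daniely et al., 2016; Jacot et al., 2018). Holzmüller and Schölpple (2025), cited below as HS, determined the reproducing kernel Hilbert spaces (RKHSs) of these kernels on the sphere for activations that are smooth away from zero. In their regular cases, a continuous activation whose $s$-th derivative is the first to jump produces a Sobolev space that depends only on $s$ and the dimension $d$.

HS conjecture two extensions. First, the kink may lie anywhere. Second, if the layers use different activations, the least smooth one decides.

These statements concern one dimension at a time and leave the equivalence constants unspecified. Since inputs are often high-dimensional, the constants determine how much an equivalence says. We ask how far the theory can be made uniform in $d$.

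**Contribution** We determine the growth of the best constant, which we call the *distortion*.

- Our main result, Theorem 4, treats bias-free two-layer networks. A kink at zero generically gives bounded distortion, while kinks away from zero force distortion at least $d^{1/2}$. For the standard activations with such kinks, we give a formula for the distortion. It depends on Diophantine properties of the weight variance and is typically $d^{2/3+o(1)}$.
- Theorem 7 shows that smooth later layers do not repair the loss at any depth. The exponent becomes exactly $1/5$, $3/7$ or $1/2$.
- As a complement, Theorem 8 shows that random biases, or an equally rough later layer, make the equivalence dimension-free.

In each fixed dimension, our examples have the RKHS that HS predict. Our lower bounds concern the constants.

Section 2 contains preliminaries, Sections 3 and 4 the main result and a proof sketch, and Section 5 the results on deep networks. Implications and related work follow in Sections 6 and 7. Complete proofs are in the appendices.

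## 2 PRELIMINARIES

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the activations, the depth and the variances. They do not depend on $d\ge2$ or on running indices. We write $n\equiv r$ for congruence modulo 2, and say that even functions have parity $0$ and odd functions parity $1$.

**Neural kernels** Let $\gamma$ be the standard normal density, let $h_n$ be the orthonormal Hermite polynomials for $\gamma$, and put
$$a_n(\varphi,\sigma)=\int\varphi(\sigma x)h_n(x)\gamma(x)\,dx .$$
We use the networks of HS with $L\ge2$ layers, weight scale $\sigma_w>0$, bias scale $\sigma_b\ge0$ and bias initialization scale $\sigma_i\ge0$. We allow different activations $\varphi_1,\dots,\varphi_{L-1}$. As functions of $t=\langle x,x'\rangle$ for $x,x'\in\mathbb S^d$, the NNGP kernel $\kappa_L$ and the NTK $\Theta_L$ are given by
$$
\begin{aligned}
\kappa_1(t)&=\sigma_b^2\sigma_i^2+\sigma_w^2t,\qquad \alpha_j=\kappa_j(1),\qquad \kappa_{j+1}=\psi_j\circ\kappa_j,\\
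\psi_j(u)&=\sigma_b^2\sigma_i^2+\sigma_w^2\sum_{n\ge0}a_n(\varphi_j,\sqrt{\alpha_j})^2(u/\alpha_j)^n,\\
\Theta_L&=\sum_{j=1}^L\big(\sigma_b^2(1-\sigma_i^2)+\kappa_j\big)\,\Psi_j'(\kappa_j),
\end{aligned}\tag{1}
$$
where $\Psi_j=\psi_{L-1}\circ\dots\circ\psi_j$ and $\Psi_L=\mathrm{id}$. This is the recursion of HS, unrolled. The NTK is considered only for continuous activations. None of these functions depends on $d$.

**Dot-product kernels on the sphere** A kernel $\kappa(\langle x,x'\rangle)$ has one eigenvalue $\mu_l(\kappa,d)$ on the spherical harmonics of each degree $l$. Our reference is the Matérn kernel of order $\beta>0$,
$$M_\beta(t)=\int_0^\infty e^{-u(1-t)}u^{-1-\beta}e^{-1/u}\,du .$$
Its RKHS is $H^{d/2+\beta}(\mathbb S^d)$ (see HS, Section 3), and $M_{1/2}$ is a Laplace kernel.

**Definition 1 (Distortion).** Let $R_l=\mu_l(\kappa,d)/\mu_l(M_\beta,d)$. The distortion of $\kappa$ on functions of parity $r$ is
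$$D_d^{(r)}=\sup_{l\equiv r}R_l\Big/\inf_{l\equiv r}R_l .$$
We write $D_d$ if $l$ ranges over all degrees.

Thus the distortion is the least $C/c$ such that $c\|f\|_\kappa^2\le\|f\|_{M_\beta}^2\le C\|f\|_\kappa^2$ for all $f$ in question. It is finite exactly when the two spaces coincide.

## 3 THE DISTORTION OF NEURAL KERNELS

**Assumption 2 (Activations).** Each activation $\varphi$ is $C^\infty$ outside a finite set $B$, and $\varphi$ and each of its derivatives are polynomially bounded on $\mathbb R\setminus B$. Moreover, $\varphi$ is not almost everywhere constant.

HS treat $B=\{0\}$.

**Definition 3 (Leading kinks).** Let $\Delta_m(b)=\varphi^{(m)}(b+)-\varphi^{(m)}(b-)$. The *smoothness* $s\le\infty$ of $\varphi$ is the least $m$ for which some $\Delta_m(b)$ is nonzero. The points with $\Delta_s(b)\ne0$ are the *leading kinks*.

We say that $\varphi$ has an *off-center pair* if it is even or odd and, for some $b>0$, it is smooth outside $\{-b,0,b\}$ and its leading kinks are exactly $\pm b$.

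In a bias-free two-layer network, the eigenvalues of parity $r$ depend only on the part of $\varphi$ of parity $r$. It therefore suffices to study even and odd activations.

**Table 1.** Activations with a part that has an off-center pair.

| Activation | Part | $b$ | $s$ |
|---|---|---|---|
| HardTanh, $\max\{-1,\min\{1,x\}\}$ | odd | 1 | 1 |
| HardSigmoid | odd | 3 | 1 |
| HardSwish | even | 3 | 1 |
| ReLU6 | odd | 6 | 1 |
| Softshrink / Hardshrink | odd | threshold | 1 / 0 |
| Shifted ReLU, $\max\{0,x-b\}$ | both | $b$ | 1 |
| JumpReLU, $x\mathbb 1_{x>b}$ | both | $b$ | 0 |

From now on, $\beta=s+1/2$ for the NNGP kernel and $\beta=s-1/2$ for the NTK, where $s$ is the least smoothness in the network. Every theorem applies to both kernels.

**Theorem 4 (Main result).** *Let $L=2$ and $\sigma_b=0$. Let $\varphi$ have parity $r$ and smoothness $s<\infty$, and write $a_n=a_n(\varphi,\sigma_w)$.*

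*i) If $0$ is the only leading kink, then $D^{(r)}_d\asymp1$ for all but countably many $\sigma_w$.*

*ii) If $0$ is not a leading kink, then $D_d^{(r)}\gtrsim d^{1/2}$ for every $\sigma_w$.*

*iii) If $\varphi$ has an off-center pair, then $D_d^{(r)}<\infty$ for all $d$ and $\sigma_w$, and the following hold.*

- *a) Suppose there is no $n\equiv r$ with $a_n=a_{n+2}=0$, which is true for all but countably many $\sigma_w$. Then*
$$\frac1{D_d^{(r)}}\asymp\min_{n\equiv r}\Big((n+1)^{s+3/2}a_n^2+\frac{n+1}d\Big).\tag{2}$$
- *b) For Lebesgue-almost every $\sigma_w$,*
$$d^{2/3}(\log d)^{-8/3}\lesssim D_d^{(r)}\lesssim d^{2/3}(\log d)^{4/3}.$$
- *c) For $2/3\le\tau<1$, the set of $\sigma_w$ with $\limsup_{d\to\infty}\log D_d^{(r)}/\log d\ge\tau$ has Hausdorff dimension $3(1-\tau)$.*

**Remark 5 (Zero-initialized biases).** If $\varphi$ is odd, biases with $\sigma_b>0=\sigma_i$ add only even terms to the two-layer kernels in (1). Theorem 4 then holds unchanged.

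**Example 6 (Extreme cases).** HardTanh satisfies $d^{1/2}\lesssim D^{(1)}_d\lesssim d$ for every $\sigma_w$. The order is $d^{1/2}$ for $\sigma_w=1/\pi$ and $d$ for $\sigma_w=1/\sqrt3$ (Appendix E). In particular, the exponent in ii) is optimal.

## 4 PROOF SKETCH FOR THE MAIN THEOREM

Let $F_n=\pm(n+1)^{s/2+3/4}a_n$. We write $R_l\asymp\mathbb E F_N^2$ for an explicit random index $N\ge l$. For $l\le d$, this index has size about $l$ and standard deviation about $l/\sqrt d$.

A kink at $b$ contributes an oscillation in $b\sqrt n/\sigma_w$ to $F_n$. Only for $b=0$ is this contribution constant. The period near $n=l$ is about $\sqrt l$, so $N$ averages the oscillation out only when $l\gtrsim d$. Asymptotics in fixed dimension see only this range. For $l\lesssim\sqrt d$, we find instead that $R_l\asymp F_l^2+l/d$, which leads to (2).

It remains to see how close an integer $n$ can come to a zero of the oscillation. Rounding a zero always gives $|F_n|\lesssim n^{-1/2}$, hence the exponent $1/2$. After rescaling, the $k$-th zero lies near $xk^2+y(x)$, where $x$ is proportional to $\sigma_w^2$. Further gains therefore depend on the fractional parts of a quadratic sequence. For almost every $x$, the smallest values of $|F_n|$ are $n^{-1}$ up to logarithms. Balancing $n^{-2}$ with $n/d$ gives $2/3$.

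## 5 DEEP NETWORKS

**Theorem 7 (Rough first layer).** *Let $L\ge3$ and $\sigma_b=0$, and let all activations be odd. Suppose that $\varphi_1$ has an off-center pair and smoothness $s$, while $\varphi_2,\dots,\varphi_{L-1}$ are infinitely smooth and nonlinear. If the odd Taylor coefficients of $\kappa_L$ are positive, then*
$$D_d^{(1)}\asymp\begin{cases}d^{1/5},&s=0,\\ d^{3/7},&s=1,\\ d^{1/2},&s\ge2.\end{cases}$$
*The lower bound holds without the positivity assumption.*

**Theorem 8 (Dimension-free cases).** *Let the least smoothness $s$ of the activations satisfy $1\le s<\infty$.*

*i) If $\sigma_b\sigma_i>0$, then $D_d\asymp1$.*

*ii) Let $\sigma_b=0$. Suppose that every $\varphi_j$ is odd with $a_1(\varphi_j,\sqrt{\alpha_j})\,a_3(\varphi_j,\sqrt{\alpha_j})\neq0$, and that the odd Taylor coefficients of $\kappa_L$ are positive. If some $\varphi_j$ with $j\ge2$ has smoothness $s$, then $D_d^{(1)}\asymp1$.*

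**Corollary 9 (HardTanh and tanh).** *Consider a bias-free network in which each hidden layer uses tanh or HardTanh, and at least one uses HardTanh. In every dimension, the RKHS consists of the odd functions in $H^{d/2+3/2}(\mathbb S^d)$ for the NNGP kernel and in $H^{d/2+1/2}(\mathbb S^d)$ for the NTK. The distortion is as follows.*

| Hidden layers | Order of $D_d^{(1)}$ | Valid for |
|---|---|---|
| A single HardTanh layer | $d^{2/3+o(1)}$ | almost every $\sigma_w$ |
| HardTanh, then one or more tanh layers | $d^{3/7}$ | every $\sigma_w$ |
| Any other arrangement | $1$ | every $\sigma_w$ |

## 6 IMPLICATIONS

**Deep vs. shallow networks** Bias-free HardTanh networks have the same RKHS at all depths, and the deep norm is at most a dimension-free multiple of the shallow norm. Yet for almost every $\sigma_w$, some spherical harmonic has a squared norm that is $d^{2/3+o(1)}$ times larger with two layers than with three. This compares two neural kernels directly, so no other choice of reference norm removes the gap.

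**Training dynamics** Kernel gradient flow on the population square loss learns a harmonic of degree $l$ at rate $\mu_l$. The same factor therefore separates the training times. For typical $\sigma_w$, the worst degree is $d^{1/3+o(1)}$, and targets of fixed degree are not affected.

## 7 RELATED WORK

**RKHSs of neural kernels** The ReLU case is due to Geifman et al. (2020), Chen and Xu (2021) and Bietti and Bach (2021). Vakili et al. (2021) treat powers of the ReLU. The closest work is HS, whose questions we take up. Chen and Xu compare Taylor coefficients, which implicitly gives dimension-free bounds for the ReLU, and Theorem 8 uses the same idea. Murray et al. (2023) study the Taylor coefficients of NTKs for general activations. The link between compositional kernels and branching processes is from Liang and Tran-Bach (2022).

**High dimension** For fixed $l$ and $d\to\infty$, the eigenvalue $\mu_l$ is governed by the $l$-th Taylor coefficient (Yang and Salman, 2019; Ghorbani et al., 2021). A vanishing Hermite coefficient is thus a known obstruction. Theorem 4 shows polynomial growth even when no coefficient vanishes. We know of no earlier determination of such growth rates.

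**Small denominators and heavy tails** Rubin (2000) found small denominators for integral transforms over non-central sections of a sphere of fixed dimension. In our setting, Gaussian weights remove this effect in each fixed dimension, and it reappears in the constants. Lemma C.2 follows the second-moment method of metric number theory (Schmidt, 1964), with a count in the style of the double large sieve (Bombieri and Iwaniec, 1986). Appendix D uses the classical single-big-jump principle (see Denisov et al., 2008).

## 8 CONCLUSION

For continuous activations and random biases, the Sobolev characterization of HS and both of its conjectured extensions hold uniformly in the dimension. Without biases, the location of the kink and the order of the layers affect the constants polynomially.

**Possible extensions** For several unrelated leading kinks away from zero, we prove only the lower bound $d^{1/2}$, and the typical exponent remains open. We have not optimized the logarithms in Theorem 4.

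---

## A OVERVIEW AND NOTATION

This appendix expresses $R_l$ as an average of Taylor coefficients, and Appendix B estimates the coefficients. Appendix C proves Theorem 4, Appendix D proves Theorems 7 and 8, and Appendix E verifies the examples.

**Reduction to large $d$.** The bounds $c\le R_l\le C$ for $l\equiv r$ say that the parts of parity $r$ of $\kappa-cM_\beta$ and $CM_\beta-\kappa$ are positive semidefinite. This property passes to subspheres. Hence the distortion is nondecreasing in $d$, and we may assume that $d$ is large.

**Eigenvalues as averages.** For $\kappa(t)=\sum c_nt^n$ with summable $c_n\ge0$, the eigenvalues with respect to the uniform probability measure are (Azevedo and Menegatto, 2014)
$$\mu_l=\sum_{j\ge0}c_{l+2j}\lambda_{l,j},\qquad \lambda_{l,j}=\frac{(l+2j)!\,\Gamma(\nu)}{2^{l+2j}\,j!\,\Gamma(\nu+l+j)},\qquad\nu=\frac{d+1}2 .$$
The $n$-th coefficient of $M_\beta$ is $\mathbb E[W^{-1-\beta}e^{-1/W}]\asymp(n+1)^{-1-\beta}$, where $W\sim\mathrm{Gamma}(n+1)$. It is thus comparable to $m_n$, defined by $m_n=\Gamma(n-\beta)/n!$ for $n>\beta$ and $m_n=1$ otherwise. Put $\rho_n=c_n/m_n$. Since the weights are positive, uniformly in $l$ and $d$,
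$$R_l\asymp\mathbb E\rho_N,\qquad N=l+2J,\qquad \mathbb P(J=j)\propto m_{l+2j}\lambda_{l,j}.\tag{A.1}$$

**Lemma A.1 (The random index).** *Let $d\ge6$ and $w=l(l+d)/d^{3/2}$.*

*(a) Fix $l$, and let $j$ be minimal with $c_{l+2j}>0$. Then $R_l\asymp d^{-j}$, with constants depending on $l$.*

*(b) For $l\ge2\beta$, we have $\mathbb EJ\asymp l^2/d$ and $\operatorname{Var}J\asymp w^2$. If also $l\le d$, then $\mathbb EN\asymp l$, and replacing $l$ by $l+2$ increases $\mathbb EN$ by $O(1)$.*

*(c) Fix $K$. For $2\beta\le l\le K\sqrt d$, we have $\mathbb P(J=0)\asymp1$ and $\mathbb P(J=1)\asymp\mathbb EJ^2\asymp l^2/d$.*

*(d) If $K$ is large and $l\ge K\sqrt d$, there are $\lfloor w\rfloor$ consecutive integers $j$ with $\mathbb P(J=j)\gtrsim1/w$ and $l+2j\asymp w\sqrt d$.*

*Proof.* (a) The sum $\sum_{i\ge j}c_{l+2i}\lambda_{l,i}/\lambda_{l,j}$ is at least $c_{l+2j}$. It is nonincreasing in $d$ and finite for $d=1$. Hence $\mu_l\asymp\lambda_{l,j}\asymp d^{-l-j}$. For $M_\beta$, the same holds with $j=0$.

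(b) Put $v=(l-\beta)/2\asymp l$ and $q=d/2+\beta$. Then
$$\frac{\mathbb P(J=j+1)}{\mathbb P(J=j)}=\frac{(j+v)(j+v+\frac12)}{(j+1)(j+\nu+l)}=1+\frac{(q+1)(j_*-j)}{(j+1)(j+\nu+l)},\tag{A.2}$$
where $j_*=(v(v+\frac12)-\nu-l)/(q+1)$. Apply Gauss's formula ${}_2F_1(a,b;c;1)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}$, valid for $c>a+b$, to the generating function of $J$ and its first two derivatives. This gives
$$\mathbb EJ=\frac{v(v+\frac12)}{q-1},\qquad\operatorname{Var}J=\frac{v(v+\frac12)(v+q-1)(v+q-\frac12)}{(q-1)^2(q-2)},$$
and the claims follow.

(c) Here $\mathbb EJ=O(1)$, so $J=O(1)$ with probability at least $1/2$. The ratios (A.2) are bounded for bounded $j$, so $\mathbb P(J=0)\gtrsim1$. The remaining claims follow from (A.2) at $j=0$ and from (b).

(d) For large $K$, we have $j_*\asymp l^2/d$ and $w\ge K$. By (A.2), $j_0=\lceil j_*\rceil$ is a mode of $J$. Chebyshev's inequality therefore gives $\mathbb P(J=j_0)\gtrsim1/w$. For $j_0\le j\le j_0+w$, the ratio (A.2) differs from $1$ by
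$$O\Big(\frac{dw}{(l^2/d)\,(l+d)^2/d}\Big)=O(1/w).$$
Thus $\mathbb P(J=j)\gtrsim1/w$ on this range, where $l+2j\asymp l+l^2/d=w\sqrt d$. ∎

In all cases below, $(\rho_n)_{n\equiv r}$ is bounded and not identically zero. By (A.1) and part (a),
$$\sup_{l\equiv r}R_l\asymp1,\qquad 1/D_d^{(r)}\asymp\inf_{l\equiv r}R_l.\tag{A.3}$$

## B HERMITE COEFFICIENTS

Since $h_n\gamma=-n^{-1/2}(h_{n-1}\gamma)'$, integrating by parts $M\le n$ times gives
$$a_n(\varphi,\sigma)=\sum_{m<M}\sum_{b\in B}\frac{\sigma^m\Delta_m(b)\,(h_{n-m-1}\gamma)(b/\sigma)}{\sqrt{n(n-1)\cdots(n-m)}}+\frac{\sigma^Ma_{n-M}(\varphi^{(M)},\sigma)}{\sqrt{n(n-1)\cdots(n-M+1)}}.\tag{B.1}$$
Here $\varphi^{(M)}$ is the piecewise derivative, and the last term is $O(n^{-M/2})$. For $s=\infty$, the coefficients thus decay faster than every power. For $s<\infty$, define
$$F_n=F_n(\sigma)=(-1)^{\lfloor n/2\rfloor}(n+1)^{s/2+3/4}a_n(\varphi,\sigma).$$

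**Lemma B.1 (Two-term expansion).** *For $n\equiv r$, locally uniformly in $\sigma>0$,*
$$F_n=T_r(\sqrt n)+n^{-1/2}U_r(\sqrt n)+O(1/n).$$
*Here, with an absolute constant $C_0>0$,*
$$T_r(u)=C_0\sigma^s\sum_{b\in B}\Delta_s(b)e^{-b^2/(4\sigma^2)}\cos\Big(\frac{bu}\sigma+\frac{(s+1-r)\pi}2\Big).$$
*The function $U_r$ is a linear combination of $\cos(bu/\sigma)$ and $\sin(bu/\sigma)$, $b\in B$, whose coefficients are smooth in $\sigma$.*

*Proof.* By Szegő (1975, Theorem 8.22.6) and Stirling's formula, locally uniformly in $x$,
$$h_k(x)e^{-x^2/4}=\Big(\frac2{\pi k}\Big)^{1/4}\Big(\cos\omega+\frac{x^3\sin\omega}{24\sqrt k}+O(1/k)\Big),\qquad\omega=x\sqrt{k+\tfrac12}-\frac{k\pi}2.\tag{B.2}$$
Insert this into (B.1) with $M=s+4$, and use $\sqrt{n-m-1/2}=\sqrt n-\frac{m+1/2}{2\sqrt n}+O(n^{-3/2})$. The terms with $m=s$ give $T_r$ and a part of $U_r$. Those with $m=s+1$ give the rest of $U_r$. All other terms contribute $O(1/n)$ to $F_n$. ∎

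In particular, $F_n$ is bounded, and for $m\equiv n\equiv r$,
$$F_{n+2}-F_n=\frac{T_r'(\sqrt n)}{\sqrt n}+O(1/n),\qquad |F_m-F_n|\lesssim\min\Big\{1,\frac{|m-n|}{\sqrt{n+1}}\Big\}.\tag{B.3}$$
The second bound follows by summing the first.

For the rest of this appendix, $\varphi$ has parity $r$, all indices $n$ satisfy $n\equiv r$, and we write $T=T_r$ and $U=U_r$. Parity gives $\Delta_s(-b)=(-1)^{s+1-r}\Delta_s(b)$. So if $0$ is the only leading kink, then $s+1-r$ is even and $T$ is a nonzero constant. For an off-center pair, the two terms of $T$ are equal, and
$$T(u)=A(\sigma)\cos\big(bu/\sigma+(s+1-r)\pi/2\big),\qquad A(\sigma)\ne0.\tag{B.4}$$

**Lemma B.2.** *(a) If $0$ is not a leading kink, then for all large $x$ there is an $n\in[x,2x]$ with $F_n^2\lesssim1/n$.*

*(b) Locally uniformly in $\sigma$, we have $\sigma\partial_\sigma F_n=-\sqrt n\,T'(\sqrt n)+O(1)$. Each $F_n$ has only isolated zeros in $(0,\infty)$.*

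*Proof.* (a) Suppose that $T\not\equiv0$ has constant sign on an interval of length $\Lambda$. Since $T$ has no constant term, $\int|T|=|\int T|=O(1)$ on this interval. On the other hand, $\|T\|_\infty\int|T|\ge\int T^2\ge c\Lambda-O(1)$ for some $c>0$. So $\Lambda$ is bounded, and $T$ has a zero $u=\sqrt{3x/2}+O(1)$. This is also true if $T\equiv0$. Take $n$ with $|n-u^2|\le1$ and apply Lemma B.1.

(b) The function $a_n=\sigma^{-1}\int\varphi(z)(h_n\gamma)(z/\sigma)\,dz$ is real analytic in $\sigma$. The recurrence
$$xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}\tag{B.5}$$
gives $-(xh_n\gamma)'=(nh_n+\sqrt{(n+1)(n+2)}\,h_{n+2})\gamma$. Therefore
$$\sigma\partial_\sigma a_n=na_n+\sqrt{(n+1)(n+2)}\,a_{n+2}.$$
It follows that $\sigma\partial_\sigma F_n=n(F_n-F_{n+2})+O(1)$, and (B.3) applies. If $a_n$ vanished for all $\sigma$, so would $a_{n+2},a_{n+4},\dots$. Then $\varphi$ would be a polynomial almost everywhere, contradicting $s<\infty$. ∎

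**Lemma B.3 (Off-center pairs).** *Let $\varphi$ have an off-center pair.*

*(a) For large $n$, we have $F_n^2+F_{n+2}^2\gtrsim1/n$.*

*(b) There is a $K$ such that, for integers $K\le w\le n$, at least two thirds of the indices $m=n,n+2,\dots,n+2(w-1)$ satisfy $F_m^2\gtrsim\min\{1,w^2/n\}$.*

*(c) Let $I\subset(0,\infty)$ be a compact interval. There is an $\varepsilon_0>0$ such that, for large $n$ and all $\varepsilon<\varepsilon_0$, the set $\{\sigma\in I:|F_n(\sigma)|\le\varepsilon\}$ is covered by $O(\sqrt n)$ intervals of length $O(\varepsilon/\sqrt n)$, each containing a zero of $F_n$.*

*Proof.* (a) By (B.4), $T^2+T'^2\gtrsim1$. Hence (B.3) gives $F_n^2+n(F_{n+2}-F_n)^2\gtrsim1$.

(b) The points $\sqrt m$ have spacings of order $n^{-1/2}$ and lie in an interval of length $\Lambda=w/\sqrt n$. Let $\delta=\varepsilon\min\{1,\Lambda\}$ with $\varepsilon<1$. Only $O(1+\Lambda)$ zeros of $T$ are within distance $1$ of this interval. The number of points within distance $\delta$ of a zero is therefore
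$$O\big((1+\Lambda)(1+\delta\sqrt n)\big)=O\big(1+w/\sqrt K+\varepsilon w\big).$$
This is at most $w/3$ if we first take $\varepsilon$ small and then $K$ large. The other points satisfy $|T(\sqrt m)|\gtrsim\delta\ge\varepsilon\sqrt{K/n}$. For large $K$, this dominates the error $F_m-T(\sqrt m)=O(n^{-1/2})$.

(c) Consider the maximal intervals of $\sigma$ on which the cosine in (B.4), at $u=\sqrt n$, has modulus at most $1/2$. There are $O(\sqrt n)$ of them that meet $I$, each of length $O(n^{-1/2})$. For large $n$, the function $F_n$ changes sign on each of them, and Lemma B.2(b) gives $|\partial_\sigma F_n|\gtrsim\sqrt n$ there. On the rest of $I$, we have $|F_n|\gtrsim1$. ∎

## C TWO-LAYER NETWORKS

### C.1 Eigenvalue ratios

Let $\varphi$ have parity $r$, let all degrees $l$ and indices $n$ have parity $r$, and put $\sigma=\sigma_w$.

**Lemma C.1.** *For sufficiently large constants $l_0$ and $K$, and large $d$,*
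$$\mathbb EF_N^2\lesssim F_l^2+l/d\qquad(l_0\le l\le K\sqrt d).$$
*For an off-center pair, the reverse inequality holds on the same range, and $\mathbb EF_N^2\gtrsim\min\{1,l/d\}$ for all $l\ge l_0$.*

*Proof.* Let $l_0\le l\le K\sqrt d$. By (B.3) and Lemma A.1(c),
$$\mathbb EF_N^2\lesssim F_l^2+\mathbb EJ^2/l\lesssim F_l^2+l/d.$$
For an off-center pair, keep only the events $J=0$ and $J=1$. Since $l^2/d\le K^2$, Lemma B.3(a) gives
$$\mathbb EF_N^2\gtrsim F_l^2+\frac{l^2}d\big(F_l^2+F_{l+2}^2\big)\gtrsim F_l^2+\frac ld .$$
For $l\ge K\sqrt d$, apply Lemma B.3(b) to the block from Lemma A.1(d). This yields $\mathbb EF_N^2\gtrsim\min\{1,w/\sqrt d\}\ge\min\{1,l/d\}$. ∎

*Proof of Theorem 4 i), ii) and iii a).* By (1), $c_n=\sigma^2a_n^2$ for the NNGP kernel and $c_n=\sigma^2(n+1)a_n^2$ for the NTK. In both cases $\rho_n\asymp F_n^2$, so $R_l\asymp\mathbb EF_N^2$. By Lemma B.2(b), the set $Z$ of all $\sigma$ for which some $F_n$ vanishes is countable.

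i) The sequence $F_n$ has a nonzero limit. For $\sigma\notin Z$, we get $\rho_n\asymp1$ and hence $R_l\asymp1$.

ii) Lemma B.2(a) provides an $l\in[\sqrt d,2\sqrt d]$ with $F_l^2+l/d\lesssim d^{-1/2}$. Apply Lemma C.1 and (A.3).

iii a) Lemma C.1 gives $R_l\gtrsim1/d$ for $l\ge l_0$. The remaining $R_l$ are positive because infinitely many $c_n$ are positive. So the distortion is finite for every $\sigma$.

Under the hypothesis of a), Lemmas A.1(a) and C.1 give $R_l\asymp F_l^2+(l+1)/d$ for all $l\le K\sqrt d$. The minimum on this range is $O(d^{-1/2})$, as in ii). For $l>K\sqrt d$, both $R_l$ and $F_l^2+(l+1)/d$ are at least of order $d^{-1/2}$. This proves (2). ∎

### C.2 Fractional parts

Write $\|z\|$ for the distance from $z$ to $\mathbb Z$, and let $e(z)=e^{2\pi\mathrm iz}$.

**Lemma C.2.** *Let $y$ be a real $C^2$ function on a compact interval $X$, and let $k_0\in\mathbb Z$. For almost every $x\in X$ and all sufficiently large powers of two $K$, there is a $k\in[K,2K]$ with $k\equiv k_0\pmod4$ and*
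$$\|xk^2+y(x)\|\le2(\log K)^4/K .$$

*Proof.* **Step 1: Reduction to a second moment.** Let $H=\lfloor K/(\log K)^4\rfloor$, and let $k,k'$ range over the admissible integers. Selberg's minorant (Montgomery, 1994, Chapter 1) is a real trigonometric polynomial $V$ of degree at most $H$ with
$$V(z)\le\mathbb 1_{\|z\|\le1/H},\qquad\hat V(0)\ge1/H,\qquad|\hat V(j)|\le3/H .$$
Call $x$ bad if $\|xk^2+y(x)\|>1/H$ for all $k$. Then $\sum_kV(xk^2+y(x))\le0$, so
$$S(x)=\sum_{j=1}^H\hat V(j)\sum_ke\big(j(xk^2+y(x))\big)$$
satisfies $|S(x)|\gtrsim K/H$.

Expanding $\int_X|S|^2$ produces the integrals $\int_Xe(mx+(j-j')y(x))\,dx$ with $m=jk^2-j'k'^2$. By symmetry, let $j'\le j$. If $|m|\ge2j(1+\sup|y'|)$, one integration by parts bounds the integral by $O(1/|m|)$. In all cases it is therefore $O((1+|m|/j)^{-1})$. Hence
$$\int_X|S|^2\lesssim\frac1{H^2}\sum_{j'\le j\le H}\sum_{k,k'}\Big(1+K^2\Big|\frac{k^2}{k'^2}-\frac{j'}j\Big|\Big)^{-1}.\tag{C.1}$$

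**Step 2: Counting.** Divide $[0,4]$ into intervals of length $K^{-2}$. Let $P_i$ count the pairs with $j'/j$ in the $i$-th interval, and let $Q_i$ count those with $k^2/k'^2$ in it. Distinct fractions of the same kind differ by at least $1/(4K^2)$, so each interval contains $O(1)$ of them.

There are $O(v)$ reduced fractions in $[0,2]$ with denominator $v$. Each equals $j'/j$ for at most $H/v$ pairs and $k/k'$ for at most $2K/v$ pairs. Summing over $v$ gives
$$\sum_iP_i^2\lesssim H^2\log K,\qquad\sum_iQ_i^2\lesssim K^2\log K .$$
By Young's inequality, the sum in (C.1) is at most a constant times
$$\sum_{i,i'}\frac{P_iQ_{i'}}{1+|i-i'|}\lesssim HK(\log K)^2.$$
Chebyshev's inequality now bounds the measure of the bad set by $O((H/K)(\log K)^2)=O((\log K)^{-2})$. This is summable over powers of two, and the Borel–Cantelli lemma concludes the proof. ∎

### C.3 Typical and exceptional variances

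It suffices to consider $\sigma\in I\setminus Z$ for a compact interval $I$. By (2), $1/D_d^{(r)}$ is then comparable to
$$E_d=\min_n\big(F_n^2+(n+1)/d\big).$$

*Proof of Theorem 4 iii b).* **Upper bound.** By Lemma B.3(c), the set where $|F_n|\le1/(n\log^2n)$ has measure $O(1/(n\log^2n))$. By Borel–Cantelli, almost every $\sigma$ satisfies $|F_n|\gtrsim1/((n+1)\log^2(n+2))$ for all $n$. For $n\le d$, the weighted AM–GM inequality gives
$$F_n^2+\frac{n+1}d\ge|F_n|^{2/3}\Big(\frac{n+1}d\Big)^{2/3}\gtrsim d^{-2/3}(\log d)^{-4/3}.$$
For $n>d$, the left side exceeds $1$.

**Lower bound.** For $k\equiv r-s\pmod4$, put $u_k=\pi\sigma k/(2b)$. By (B.4), $T(u_k)=0$ and $T'(u_k)=-bA(\sigma)/\sigma\ne0$. All kinks lie in $\{-b,0,b\}$, so $U$ has period $2\pi\sigma/b$ and $U(u_k)$ does not depend on $k$. Define
$$x=\frac{\pi^2\sigma^2}{8b^2},\qquad y(x)=-\frac r2-\frac{U(u_k)}{T'(u_k)} .$$
Then $y$ is smooth and $u_k^2=2xk^2$.

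Let $i$ be the integer nearest to $xk^2+y(x)$, and let $n=2i+r$. Then $n-u_k^2=O(1)$, so $\sqrt n=u_k+(n-u_k^2)/(2u_k)+O(k^{-3})$. Lemma B.1 yields
$$F_n=\frac{T'(u_k)}{u_k}\big(i-xk^2-y(x)\big)+O(k^{-2}).$$
By Lemma C.2, for almost every $\sigma$ and every large power of two $K$, there is therefore an $n\asymp K^2$ with
$$|F_n|\lesssim(\log n)^4/n.\tag{C.2}$$
Choosing $K\asymp d^{1/6}(\log d)^{4/3}$ gives $E_d\lesssim d^{-2/3}(\log d)^{8/3}$. ∎

*Proof of Theorem 4 iii c).* **Upper bound.** Suppose that the upper limit is at least $\tau$, and let $0<\tau'<\tau$. Then $E_d\le d^{-\tau'}$ for infinitely many $d$. The minimizers satisfy $n\le d^{1-\tau'}$ and $|F_n|\le d^{-\tau'/2}$. Since $\sigma\notin Z$, infinitely many different $n$ occur, and they satisfy $|F_n|\le n^{-\tau'/(2-2\tau')}$.

By Lemma B.3(c), this inequality confines $\sigma$ to $O(\sqrt n)$ intervals of length $O(n^{-1/(2-2\tau')})$. The series $\sum_nn^{1/2-p/(2-2\tau')}$ converges for $p>3(1-\tau')$. Hence the dimension is at most $3(1-\tau')$. Let $\tau'\to\tau$.

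**Lower bound.** We use the mass transference principle (Beresnevich and Velani, 2006) in the following form. Suppose that almost every point of $I$ lies in infinitely many members of a sequence of intervals with radii $r_i\to0$, and let $0<p\le1$. Then the points lying in infinitely many of the concentric intervals with radii $r_i^{1/p}$ form a set of dimension at least $p$.

Take the intervals of radius $n^{-3/2+\varepsilon}$ around the zeros of $F_n$ in $I$. They satisfy the hypothesis by (C.2) and Lemma B.3(c). With $p=(3-2\varepsilon)(1-\tau)$, the new radii are $n^{-1/(2-2\tau)}$. On the new intervals, Lemma B.2(b) gives $F_n^2\lesssim n^{-\tau/(1-\tau)}$. For $d=\lceil n^{1/(1-\tau)}\rceil$, this implies $E_d\lesssim d^{-\tau}$. So our set has dimension at least $p$. Let $\varepsilon\to0$. ∎

## D DEEP KERNELS

### D.1 Generating functions

Put $g_0=\kappa_1/\alpha_1$ and $g_j(t)=\psi_j(\alpha_jt)/\alpha_{j+1}$. These are non-constant probability generating functions, and
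$$G=\kappa_L/\alpha_L=g_{L-1}\circ\dots\circ g_0 .$$
We write $f[n]$ for the coefficient of $t^n$ in $f$. If $X,X_1,X_2,\dots$ are independent with generating function $g$, and $S_k=X_1+\dots+X_k$, then
$$(f\circ g)[n]=\sum_kf[k]\,\mathbb P(S_k=n).\tag{D.1}$$
Let $\beta_0=s+1/2$. By Appendix B, every layer satisfies $g_j[n]\lesssim(n+1)^{-1-\beta_0}$.

All summands of $\Theta_L$ in (1) have nonnegative coefficients, and the first dominates $t\kappa_L'(t)$ coefficientwise. Hence $\Theta_L[n]\ge n\kappa_L[n]$.

In a bias-free odd network, the $j$-th summand is $\sum_kk\Psi_j[k]\kappa_j^k$. Only $k\le n$ contribute to its $n$-th coefficient, because $\kappa_j(0)=0$. For such networks,
$$n\kappa_L[n]\le\Theta_L[n]\le Ln\kappa_L[n],\tag{D.2}$$
and so $\rho_n\asymp n^{1+\beta_0}G[n]$ for both kernels and all odd $n$.

### D.2 Proof of Theorem 7

Let $\theta=\min\{\beta_0/2,1\}$. The claimed exponent is $\theta/(1+\theta)$.

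Write $G=f\circ g$ with $g=g_1$, so that $g[n]\asymp n^{-1-\beta_0}F_n^2$. The generating function $f$ is odd and nonlinear. By the chain rule, all its moments are finite. We first prove that
$$\rho_n\asymp F_n^2+n^{-\theta}\qquad\text{for large odd }n.\tag{D.3}$$

**Step 1: Upper bound in (D.3).** Let $k$ be odd. Then $Y=S_{k-1}$ is even. If $S_k=n$, some summand is at least $n/k$. By (B.3),
$$\mathbb P(S_k=n)\le k\,\mathbb E\big[g[n-Y];\,n-Y\ge n/k\big]\lesssim\frac{k^{2+\beta_0}}{n^{1+\beta_0}}\Big(F_n^2+\mathbb E\min\{1,Y^2/n\}\Big).$$
Moreover, $\mathbb E\min\{1,Y^2/n\}\le k^2\,\mathbb E\min\{1,X^2/n\}\lesssim k^2n^{-\theta}$, where we used $\beta_0\ne2$. Sum over $k$ in (D.1).

**Step 2: Lower bound in (D.3).** Fix an odd $k\ge3$ with $f[k]>0$ and an $m$ with $g[m]>0$. Setting $k-2$ summands equal to $m$ gives
$$G[n]\gtrsim\sum_yg[y]\,g[n'-y],\qquad n'=n-(k-2)m .$$
By Lemma B.3(b), we can fix a $y$ with $g[y]>0$ and $g[y+2]>0$. These two terms give $\rho_n\gtrsim F_{n'-y}^2+F_{n'-y-2}^2$. Lemma B.3(a) then yields $\rho_n\gtrsim1/n$. By (B.3), also $F_n^2\lesssim F_{n'-y}^2+1/n\lesssim\rho_n$.

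Next, take an odd $w\asymp\sqrt n$ and let $y=w,w+2,\dots,3w-2$. Apply Lemma B.3(b) once to the indices $y$ and once to the indices $n'-y$. At least $w/3$ values of $y$ satisfy both $F_y^2\gtrsim1$ and $F_{n'-y}^2\gtrsim1$. Hence $\rho_n\gtrsim w^{-\beta_0}\asymp n^{-\beta_0/2}$. This proves (D.3).

**Step 3: Averaging.** For $l\ge l_0$, we now have $R_l\asymp\mathbb EF_N^2+\mathbb EN^{-\theta}$. For $l_0\le l\le d$, Lemma C.1, Lemma A.1(b) and Jensen's inequality give
$$R_l\gtrsim l/d+l^{-\theta}\gtrsim d^{-\theta/(1+\theta)}.$$
For $l>d$, Lemma C.1 gives $R_l\gtrsim1$. For $l<l_0$, the positivity assumption and Lemma A.1(a) give $R_l\asymp1$. This proves the upper bound on the distortion.

For the lower bound, Lemma B.2(a) provides an odd $n\asymp d^{1/(1+\theta)}$ with $F_n^2\lesssim1/n$. By Lemma A.1(b), there is an odd $l\asymp n$ with $\mathbb EN=n+O(1)$, and then $\operatorname{Var}N\lesssim n^2/d$. By (B.3) and $N\ge l$,
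$$R_l\lesssim F_n^2+\frac{\mathbb E(N-n)^2}n+l^{-\theta}\lesssim\frac nd+n^{-\theta}\lesssim d^{-\theta/(1+\theta)}.$$
Now apply (A.3). ∎

### D.3 Proof of Theorem 8

Here $\beta_0\ge3/2$. In the next two lemmas, $f$ has nonnegative summable coefficients, and $g$ is a non-constant probability generating function with finite mean $\bar m$.

**Lemma D.1 (Upper bounds under composition).** *Let $\eta\in\{\beta_0-1,\beta_0\}$. If $f[n]=O(n^{-1-\eta})$ and $g[n]=O(n^{-1-\beta_0})$, then $(f\circ g)[n]=O(n^{-1-\eta})$.*

*Proof.* Let $1\le k\le n/(2\bar m)$, and fix an integer $M\ge8(1+\beta_0)$. If $S_k=n$, one of three events occurs.

- Some summand is at least $n/(4M)$. Jointly with $S_k=n$, this has probability at most $k\max_{i\ge n/(4M)}g[i]\lesssim kn^{-1-\beta_0}$.
- At least $M$ summands exceed $n^{3/4}$. This has probability at most $(k\,\mathbb P(X>n^{3/4}))^M\lesssim n^{-M/8}$.
- The summands of size at most $n^{3/4}$ add up to at least $3n/4$. Their sum has mean at most $n/2$, so Chernoff's bound gives probability at most $\exp(-cn^{1/4})$.

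Hence $\mathbb P(S_k=n)\lesssim kn^{-1-\beta_0}$. These $k$ contribute $O(n^{-1-\beta_0}\max\{1,n^{1-\eta}\})=O(n^{-1-\eta})$ to (D.1). For larger $k$, use $f[k]\lesssim n^{-1-\eta}$ and $\sum_k\mathbb P(S_k=n)\le1/(1-g[0])$. ∎

Say that $f$ has the *window property* if, for some $\Lambda$ and all large $x$,
$$\sum_{x\le k\le x+\Lambda\sqrt x}f[k]\gtrsim x^{-1/2-\beta_0}.$$

**Lemma D.2 (Lower bounds under composition).** *Let $f$ have the window property. Suppose that $X$ has finite variance or that $\mathbb P(X>x)\sim cx^{-3/2}$ with $c>0$.*

*(a) If $g[0],g[1]>0$, then $(f\circ g)[n]\gtrsim n^{-1-\beta_0}$ for all large $n$.*

*(b) If $f$ and $g$ are odd and $g[1],g[3]>0$, the same holds for all large odd $n$.*

*Proof.* Let $\zeta=1/2$ if the variance is finite, and $\zeta=2/3$ otherwise. Then $(S_k-k\bar m)/k^\zeta$ converges in law to a normal or $3/2$-stable distribution, whose density $p$ is continuous and positive on $\mathbb R$. The maximal span of $X$ is $h=1$ in (a) and $h=2$ in (b). Gnedenko's local limit theorem (Ibragimov and Linnik, 1971, Theorem 4.2.1) states that
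$$\sup_{n\in k+h\mathbb Z}\big|k^\zeta\,\mathbb P(S_k=n)-h\,p\big((n-k\bar m)/k^\zeta\big)\big|\to0 .$$
So for every fixed $C$, we have $\mathbb P(S_k=n)\gtrsim n^{-\zeta}$ for all $k\in[n/\bar m,\,n/\bar m+Cn^\zeta]$ with $f[k]>0$. For large $C$, this range contains at least of order $n^{\zeta-1/2}$ disjoint windows. Summing over them in (D.1) proves the claim. ∎

*Proof of Theorem 8.* By (A.1), it suffices to show $\rho_n\asymp1$ for all $n$ in i) and for all odd $n$ in ii). Repeated use of Lemma D.1 gives $G[n]\lesssim(n+1)^{-1-\beta_0}$.

**Step 1: One rough layer.** Consider a layer $g_j$ of smoothness $s$. Lemma B.1 gives $F_n^2+F_{n+1}^2=Q(\sqrt n)+o(1)$, where
$$Q(u)=T_0(u)^2+T_1(u)^2=C_0^2\sigma^{2s}\Big|\sum_b\Delta_s(b)e^{-b^2/(4\sigma^2)}e^{\mathrm ibu/\sigma}\Big|^2 .$$
This trigonometric sum has a constant term $Q_0>0$. Comparing sums with integrals shows that the average of $F_n^2$ over $[x,x+\Lambda\sqrt x]$ is $Q_0/2+O(1/\Lambda)+o(1)$ as $x\to\infty$. Thus $g_j$ has the window property.

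Summing over consecutive windows and letting $\Lambda\to\infty$ also gives $\sum_{n>x}g_j[n]\sim cx^{-\beta_0}$ with $c>0$. Layers of smoothness at least $2$ have finite variance. So every layer satisfies one of the two tail conditions of Lemma D.2.

**Step 2: Earlier layers.** In case i), let $j$ be the first layer of smoothness $s$. Then $g=g_{j-1}\circ\dots\circ g_0$ has finite variance. Since $g_0[0],g_0[1]>0$, also $g[0],g[1]>0$. Apply Lemma D.2(a) to $g_j\circ g$.

In case ii), take $j\ge2$ of smoothness $s$. Compose $g_j$ successively with $g_{j-1},\dots,g_1$, using Lemma D.2(b). This is possible because its conclusion implies the window property.

In both cases, $\tilde g=g_j\circ\dots\circ g_0$ satisfies $\tilde g[n]\gtrsim n^{-1-\beta_0}$ for all large relevant $n$.

**Step 3: Later layers.** Write $G=f\circ\tilde g$, and fix $k\ge1$ and $m$ with $f[k],\tilde g[m]>0$. By (D.1),
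$$G[n]\gtrsim\tilde g[n-(k-1)m]\gtrsim n^{-1-\beta_0}$$
for all large relevant $n$. In case ii), the shift $(k-1)m$ is even.

The remaining coefficients are positive. This is assumed in ii). In i), $G$ is a non-polynomial generating function composed with $g_0$, and $g_0[0],g_0[1]>0$. This settles the NNGP kernel.

**Step 4: The NTK.** Case ii) follows from (D.2). In case i), the lower bound follows from $\Theta_L[n]\ge n\kappa_L[n]$ and $\Theta_L[0]\ge\sigma_b^2$.

For the upper bound, the $j$-th summand in (1) is coefficientwise at most a constant times $\kappa_j\Psi_j'(\kappa_j)=f\circ(\kappa_j/\alpha_j)$, where $f(t)=t\frac d{dt}\Psi_j(\alpha_jt)$. Lemma D.1 gives $f[n]=O(n^{-\beta_0})$ and $\kappa_j[n]=O(n^{-1-\beta_0})$. One more application, with $\eta=\beta_0-1$, yields $\Theta_L[n]=O(n^{-\beta_0})$. ∎

## E HARDTANH AND TANH

*Proof of Example 6.* For HardTanh, $a_1>0$, and (B.1) gives
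$$a_n=-\frac{2\sigma\,(h_{n-2}\gamma)(1/\sigma)}{\sqrt{n(n-1)}}\qquad\text{for odd }n\ge3 .$$
In particular, $a_3\ne0$. If $h_m(x)=h_{m+2}(x)=0$ with $x\ne0$, then (B.5) gives $h_{m+1}(x)=0$. Running the recurrence downward gives $h_0(x)=0$, which is false. So no two consecutive odd coefficients vanish, and (2) holds for every $\sigma_w$. This gives $D_d^{(1)}\lesssim d$.

For $\sigma_w=1/\sqrt3$, we have $h_3(\sqrt3)=0$. Hence $a_5=0$ and $D_d^{(1)}\asymp d$.

For $\sigma_w=1/\pi$, no odd coefficient vanishes, because $\pi$ is transcendental. For odd $m$, the bracket in (B.2) at $x=\pi$ equals
$$\pm\sin\Big(\pi\sqrt{m+\tfrac12-\tfrac{\pi^2}{12}}\Big)+O(1/m).$$
Since $\frac12-\frac{\pi^2}{12}\notin\mathbb Z$, the square root has distance at least of order $m^{-1/2}$ from $\mathbb Z$. Hence $F_n^2\gtrsim1/n$ for all odd $n$, and (2) gives $D_d^{(1)}\lesssim d^{1/2}$. Theorem 4 ii) supplies the matching lower bound. ∎

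*Proof of Corollary 9.* For tanh and a standard normal variable $\xi$, we have $a_1=\sigma\,\mathbb E\tanh'(\sigma\xi)>0$ and $a_3=\sigma^2\,\mathbb E[\xi\tanh''(\sigma\xi)]/\sqrt6<0$. So every hidden layer, and every composition of hidden layers, has positive coefficients of $t$ and $t^3$.

Let $g$ belong to a HardTanh layer and $f$ to an adjacent hidden layer. For odd $n\ge3$, one of $g[n]$ and $g[n-2]$ is positive. By (D.1),
$$
\begin{aligned}
(f\circ g)[n]&\ge f[1]\,g[n]+f[3]\,g[1]^2g[n-2]>0,\\
(g\circ f)[n]&\ge g[n]\,f[1]^n+g[n-2]\,f[1]^{n-3}f[3]>0 .
\end{aligned}
$$
Further layers preserve positivity through their linear terms. Thus all odd coefficients of $\kappa_L$ are positive when $L\ge3$. The three rows now follow from Theorems 4, 7 and 8. The distortion is finite in every case, which identifies the RKHS. ∎
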